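\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\tend}{t_{\mathrm{ext}}}
\newcommand{\Z}{\mathbb Z}

\title{\bf Spreading over Bounded-Degree Networks with Poisson Transmissions:\\
The Mean Recovery Time Sets the Threshold up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the susceptible-infected-susceptible (SIS) model with Poisson transmissions of rate $\beta$ and a general recovery time $R$, the infection is known to die out quickly when $\beta E[R]$ is below the inverse spectral radius of the network. We prove a converse that is uniform over all distributions of $R$. For each $\Delta$ there is a constant $C(\Delta)$ such that, if $\beta E[R]\ge C(\Delta)$, an infection started from one node of any connected graph with degrees at most $\Delta$ becomes endemic with positive probability. It then lasts forever on an infinite graph, and for a time exponential in the number of nodes on a finite one. In particular, an infinite graph of this kind has an extinction phase if and only if $E[R]<\infty$. On regular expanders we obtain an explicit and nearly optimal constant. For exponential recovery and phase-type transmissions, we show that the known extinction condition has no such converse and that a threshold need not exist: on the line, survival and extinction can alternate any prescribed number of times as the recovery rate increases.
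\end{abstract}

\section{Introduction}

Infections rarely last an exponentially distributed time, and simulations show that non-exponential timing can move the epidemic threshold of a network a long way~\cite{VMB}. One would therefore like to know which features of the distributions decide whether an infection persists. The mean-field analysis of Cator, van de Bovenkamp, and Van Mieghem~\cite{Cator} predicts that only the expected number of transmissions per infection matters. For Poisson transmissions of rate $\beta$ and a recovery time $R$, this number is $\beta E[R]$. Ogura and Preciado~\cite{OP} proved the extinction half of the prediction for phase-type distributions, and gave further stability conditions in~\cite{OP2}. Their linear upper bounds cannot show that the infection ever persists.

For exponential recovery the model is the contact process, whose persistence is well understood~\cite{Harris,GMT,MMVY}. That theory rests on monotonicity, which fails for general $R$. For instance, if $R\equiv1$ and all nodes are infected at time $0$, then the epidemic ends at time $1$. Ball, Britton, and Neal~\cite{BBN} showed that the mean duration of an epidemic started from one node of a complete graph, and the threshold of a household model, depend on $R$ only through $E[R]$. Their argument uses a detailed balance property that general networks lack. For $R\equiv1$, Garcia, Luiz, and Machado~\cite{GLM} recently proved global survival on $\Z^d$, $d\ge2$, for large $\beta$. They use only the first infection of each node, and they note that this does not reach the one-dimensional model studied in~\cite{Gerami}. Survival is also known for many renewal contact processes~\cite{FMMV,FMUV,CL}. In those models the recovery clocks run independently of the infection, so monotonicity is retained.

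In this paper we prove that, for Poisson transmissions on connected graphs with degrees at most $\Delta$, the prediction of~\cite{Cator} is correct up to a factor depending only on $\Delta$. Started from one node, the infection dies out if $\beta E[R]<1/\Delta$, and it can become endemic if $\beta E[R]\ge C(\Delta)$ (Theorem~\ref{thm:main}). Nothing is assumed about the distribution of $R$. It may be deterministic, its mean may be infinite, or its mean may be spread over so many time scales that each contributes almost nothing. The proof has two main ingredients. An induction over time scales shows that one long infection keeps an ever larger region infected most of the time. A separate estimate shows that the nodes of such a region are unlikely to recover all together. Martingale inequalities take the place of monotone couplings.

We add two complements. On $d$-regular graphs whose second eigenvalue is at most $\eta_2<d$, the transition in $\beta E[R]$ lies between $1/d$ and $1/(d-\eta_2)$ for every distribution of $R$ (Proposition~\ref{prop:expander}). With phase-type transmissions on $\Z$, in contrast, faster curing can turn extinction into survival arbitrarily many times (Theorem~\ref{thm:alternate}).

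Section~\ref{sec:model} defines the model and derives its balance inequalities. Section~\ref{sec:A} treats exponential transmission times, and Section~\ref{sec:B} treats exponential recovery times.

\subsection{Mathematical Preliminaries}

Throughout, $\mathcal G$ is a connected undirected graph with $n\le\infty$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Its adjacency matrix is $A=(a_{ij})$ and its graph distance is $d(\cdot,\cdot)$. For finite $n$, the largest eigenvalue of $A$ is $\eta(A)$. We write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. All processes are right-continuous with left limits.

The first lemma is a martingale form of Finner's generalized H\"older inequality~\cite{Finner}. It will replace independence between different parts of the network.

\begin{lemma}\label{lem:product}
Let $Z^1,\dots,Z^k$ be nonnegative martingales of finite variation with $Z^j_0\le\epsilon$. Suppose that at most $D$ of them jump at any one time. Then $\Pr(Z^j_t\ge1\text{ for all }j)\le\epsilon^{k/D}$ for every $t$.
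\end{lemma}

\begin{proof}
Fix $c>0$ and let $Y=\prod_j(Z^j+c)^{1/D}$. Then
\[
dY_s\le \frac{Y_{s-}}{D}\sum_j\frac{dZ^j_s}{Z^j_{s-}+c}.
\]
For the continuous parts this is the chain rule. At a jump it is the inequality between the geometric and arithmetic means of $D$ numbers. Thus $Y$ is bounded above by a local martingale started at $Y_0$, which is nonnegative and hence a supermartingale. So $E[Y_t]\le(\epsilon+c)^{k/D}$. Apply Markov's inequality and let $c\to0$.
\end{proof}

The second lemma is a variant of Lipschitz percolation, and its proof follows~\cite{DDGHS}.

\begin{lemma}\label{lem:lip}
Let the sites $(i,q)\in\Z^2$ be randomly open or closed. Suppose that any $k$ given sites are all closed with probability at most $\pi_0^k$, where $\pi_0=1/27000$. Let $\chi\colon\Z\to\Z$ satisfy $|\chi(q)-\chi(q')|\le(|q-q'|+1)/2$. Then there is a random integer-valued function $\psi>\chi$ such that every site $(\psi(q),q)$ is open, $|\psi(q+1)-\psi(q)|\le1$, and
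\[
\Pr(\psi(q)>\chi(q)+H)\le2\cdot10^{-3H}\qquad(H=1,2,\dots).
\]
\end{lemma}

\begin{proof}
Consider paths that start at a site $(\chi(q'),q')$ and use two kinds of steps. An up-step goes from $(i,q)$ to $(i+1,q)$ and is allowed only if the latter site is closed. A down-step goes from $(i,q)$ to $(i-1,q\pm1)$. Let $\psi(q)-1$ be the largest $i$ such that $(i,q)$ can be reached.

Suppose that a self-avoiding path with $U$ up-steps and $D$ down-steps reaches $(i,q)$ with $i\ge\chi(q)+H$. Then $H\le U-D+(D+1)/2$, so $U\ge H$ and $U+D<3U$. Given $q$, the path is determined by its steps. The probability that such a path exists is therefore at most $\sum_{U\ge H}(27\pi_0)^U\le2\cdot10^{-3H}$. In particular $\psi$ is finite. Maximality shows that $(\psi(q),q)$ is open, and the down-steps give the Lipschitz property.
\end{proof}

\section{SIS Model with General Transmission and Recovery Times}\label{sec:model}

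\begin{definition}
Each time a node becomes infected, it draws a recovery time $R\in(0,\infty)$ and a renewal process $0<\tau_1<\tau_2<\cdots$, independently of each other and of the past. It stays infected for time $R$ and then becomes susceptible. At each age $\tau_k<R$ it infects its susceptible neighbors; neighbors that are already infected are unaffected. This is the \emph{broadcast} model of~\cite{OP}. In the \emph{edgewise} model, an independent renewal process is drawn for each neighbor. In both models, a single node $o$ is infected at time $0$, with recovery time $R_o$.
\end{definition}

Let $\tend$ be the first time at which no node is infected. The infection \emph{survives} if $\Pr(\tend=\infty)>0$, and \emph{dies out} otherwise. It \emph{survives locally} if each node has a positive probability of being infected at arbitrarily large times. We consider two settings.

\begin{assumption}\label{ass:A}
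The inter-renewal times are exponential with rate $\beta$, and $R$ has an arbitrary distribution, possibly with $E[R]=\infty$. The model is either broadcast or edgewise.
\end{assumption}

\begin{assumption}\label{ass:B}
The inter-renewal times have a phase-type distribution with Laplace transform $f$, and $R$ is exponential with rate $\delta$. The model is broadcast.
\end{assumption}

In both settings the transmission rates are bounded. Comparison with a Yule process shows that the number of infections up to any finite time has finite mean. The extinction conditions of~\cite{Cator,OP} in the two settings are, respectively,
\begin{equation}\label{eq:cator}
\beta E[R]\,\eta(A)<1
\qquad\text{and}\qquad
\frac{f(\delta)}{1-f(\delta)}\,\eta(A)<1.
\end{equation}

\subsection{Martingale Representation of the Model}

Let Assumption~\ref{ass:A} hold, and put
\[
\bar F(t)=\Pr(R>t),\qquad m(t)=E[R\wedge t]=\int_0^t\bar F(s)\,ds,\qquad w(t)=\frac{t\bar F(t)}{m(t)}\le1 .
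\]
Let $r_i(t)$ be the time remaining until node $i$ recovers, with $r_i(t)=0$ if $i$ is susceptible. We use the filtration generated by these residual times, so that each recovery time is revealed at the moment of infection. Let $y_i=\one\{r_i=0\}$. Node $i$ is infected with intensity
\[
\lambda_i=\beta y_i\sum_ja_{ij}(1-y_j)\le\Delta\beta .
\]
Nodes infected at the same instant have a common neighbor, so there are at most $\Delta$ of them. For a finite set $S$ of nodes, let
\[
\lambda_S=\sum_{i\in S}\lambda_i,\qquad u_S^T=\one\Big\{\max_{i\in S}r_i>T\Big\}.
\]

A \emph{$B$-martingale} is a martingale, with integrable variation on bounded intervals, that jumps only when a node of the set $B$ becomes infected. The basic example is
\[
\sum_{\text{infections of $i$ at times }s\in(0,t]}G(s,R)\;-\;\int_0^t\lambda_i(s)\int G(s,r)\Pr(R\in dr)\,ds ,
\]
where $i\in B$, the function $G$ is bounded and predictable, and $R$ in the sum is the recovery time of the infection concerned. Sums of $B$-martingales, and integrals of bounded predictable processes against them, are $B$-martingales.

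For quantities $U,V$ that depend on a time interval $(a,b]$, we write \emph{$U\preceq V$ on $B$} if there is a $B$-martingale $M$ such that, almost surely,
\[
U\le V+M_b-M_a\qquad\text{for all }0\le a\le b .
\]
In such relations $\int$ means $\int_a^b\cdot\,ds$, and $\ell=b-a$. Since the inequality holds for all intervals at once, it can be applied to random intervals.

\begin{lemma}\label{lem:balance}
For every node $i$ and every $T>0$,
\begin{equation}\label{eq:little}
\pm\int\big(m(T)\lambda_i-\one\{0<r_i\le T\}\big)\preceq T\quad\text{on }\{i\}.
\end{equation}
Let $T'>T$ satisfy $\theta:=m(T')-m(T)>0$, and let $J_S$ be the number of jumps of $u_S^T$ in $(a,b]$. Then, on $S$,
\begin{equation}\label{eq:idle}
\int(1-u_S^T)\lambda_S\preceq\frac{\Delta}{\theta}(\ell+T'),
\qquad
1+J_S\preceq\frac{3\Delta\bar F(T)}{\theta}(\ell+T').
\end{equation}
\end{lemma}

\begin{proof}
The process $r_i\wedge T$ stays in $[0,T]$, jumps by $R\wedge T$ at each infection, and decreases at unit speed when $0<r_i\le T$. This gives \eqref{eq:little}, which is a form of Little's law.

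Call an infection in $S$ at time $s$ \emph{fresh} if $u_S^T(s-)=0$. If it has $R>T$, it keeps $u_S^T=1$ on $[s,s+R-T)$. These intervals are disjoint for distinct $s$, and at most $\Delta$ infections share the same $s$. Hence the sum of $(R\wedge T'-T)^+$ over the fresh infections in $(a,b]$ is at most $\Delta(\ell+T')$. The compensator of this sum is $\theta\int(1-u_S^T)\lambda_S$, which proves the first relation in \eqref{eq:idle}.

Let $Q$ count the fresh infections with $R>T$. Its compensator is $\bar F(T)\int(1-u_S^T)\lambda_S$, and $1+J_S\le2+2Q$. Since $1\le T'\bar F(T)/\theta$ and $2+2\Delta\le3\Delta$, the second relation follows from the first.
\end{proof}

\section{Exponential Transmission Times}\label{sec:A}

Assumption~\ref{ass:A} is in force throughout this section. We first record the standard first-moment bound, which needs no phase-type structure.

\begin{lemma}\label{lem:first}
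If $\beta E[R]\Delta<1$, then $E[\tend]\le E[R]/(1-\beta E[R]\Delta)$. If $n<\infty$ and $\beta E[R]\eta(A)<1$, then $E[\tend]\le\sqrt n\,E[R]/(1-\beta E[R]\eta(A))$.
\end{lemma}

\begin{proof}
Let $P_i$ be the expected time that $i$ spends infected during $[0,t]$. Counting the infections of $i$ gives $P_i\le E[R](\one\{i=o\}+\beta\sum_ja_{ij}P_j)$. Take the $\ell^1$ norm or the $\ell^2$ norm, use $E[\tend\wedge t]\le\sum_iP_i$, and let $t\to\infty$.
\end{proof}

We turn to the converse. In the next two propositions $R_o$ is held fixed, at an arbitrary value. The first proposition finds a time scale $T$ and a size $N$ with two properties. One long infection keeps a region of $N$ nodes infected most of the time, and such a region is large enough to produce many new long infections.

\begin{proposition}\label{prop:spread}
For every $\epsilon\in(0,1/2)$ there is $C=C(\Delta,\epsilon)$ with the following property. If $\beta E[R]\ge C$, then there are $T>0$ and an integer $N$, depending only on $\Delta$, $\epsilon$, $\beta$ and the distribution of $R$, such that
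\begin{equation}\label{eq:scale}
Nw(T)\ge1/\epsilon,\qquad\beta m(T)\ge1,
\end{equation}
and such that, for every connected set $B$ with $|B|\le N$ and every $z\in B$,
\begin{equation}\label{eq:spread}
\int u_B^{T/5}y_z\preceq\epsilon(\ell+T)\quad\text{on }B.
\end{equation}
\end{proposition}

\begin{proof}
Fix an even integer $N_0\ge10^4\Delta/\epsilon^2$. Put $C=5N_0/\epsilon$ and $m_0=2N_0/(\epsilon\beta)$, so that $E[R]>2m_0$. Set $T_{-1}=0$, and for $j\ge0$ define $N_j$, $T_j$, $\epsilon_j$ by
\[
N_j=4^jN_0,\qquad m(T_j)=(2-2^{-j})m_0,\qquad\epsilon_j=(1-2^{-j-1})\epsilon .
\]
The $T_j$ increase to a finite limit at which $\bar F$ is positive, so $\inf_{j\ge0}w(T_j)>0$. Hence there is a first index $j^*\ge0$ with $N_{j^*}w(T_{j^*})\ge1/\epsilon$. We prove by induction that, for $0\le j\le j^*$, every connected $B$ with $|B|\le N_j$, and every $z\in B$,
\begin{equation}\label{eq:ind}
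\int u_B^{T_{j-1}}y_z\preceq\epsilon_j(\ell+T_j)\quad\text{on }B.
\end{equation}

Let $j=0$. If $u_B^0y_z=1$, then some susceptible node of $B$ has an infected neighbor. Hence $u_B^0y_z\le\lambda_B/\beta$. By \eqref{eq:little}, $\int\lambda_B/\beta\preceq N_0(\ell+T_0)/(\beta m_0)=\epsilon_0(\ell+T_0)$.

Now assume \eqref{eq:ind} for some $j<j^*$. Write $T=T_j$, $T'=T_{j+1}$, and $\theta=m(T')-m(T)\ge2^{-j-2}m(T)$. Since $\theta\le T'\bar F(T)$ and $N_jw(T)<1/\epsilon$,
\begin{equation}\label{eq:kappa}
\frac T{T'}\le\frac{T\bar F(T)}{\theta}\le\kappa:=\frac{m(T)}{\epsilon N_j\theta}\le\frac{2^{2-j}}{\epsilon N_0}\le\frac15 .
\end{equation}

Let $I$ be connected with $|I|\le N_j$, and let $S\subset I$ with $|S|\ge N_j/4$. We first show that $g=u_I^T(1-u_S^T)$ is rarely equal to one. Define
\[
\varphi=\frac1{|S|}\sum_{z\in S}\Big(u_I^{T_{j-1}}y_z+\one\{0<r_z\le T\}-m(T)\lambda_z\Big)-\frac12 .
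\]
By \eqref{eq:ind} and \eqref{eq:little}, there is an $I$-martingale $M$ with $\int\varphi\le2T+M_b-M_a$ for all $a\le b$. The set $\{g=1\}\cap[a,b)$ consists of at most $1+J_I+J_S$ intervals. Applying the inequality to each of them gives
\[
\int g\varphi\le2T(1+J_I+J_S)+\int_{(a,b]}g(s-)\,dM_s .
\]
When $g=1$, we have $\varphi=\frac12-m(T)\lambda_S/|S|$. Therefore, by \eqref{eq:idle} and \eqref{eq:kappa},
\begin{equation}\label{eq:link}
\int g\preceq\frac{2m(T)}{|S|}\int(1-u_S^T)\lambda_S+4T(1+J_I+J_S)\preceq28\Delta\kappa(\ell+T')\quad\text{on }I.
\end{equation}

Next let $B$ be connected with $|B|\le N_{j+1}$, and let $z\in B$. If $|B|\le N_j$, the claim for $j+1$ follows directly from \eqref{eq:ind}. Otherwise, walk repeatedly around a spanning tree of $B$, starting at $z$. One round uses each tree edge twice and has between $2N_j$ and $8N_j$ steps. Cut the first $8N_j$ positions of the walk into $16$ runs of length $N_j/2$, with node sets $S_1,\dots,S_{16}$. These sets are connected, they cover $B$, and each has at least $N_j/4$ nodes. Each union $S_k\cup S_{k+1}$ is connected and has at most $N_j$ nodes. Moreover,
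\[
u_B^Ty_z\le u_{S_1}^{T_{j-1}}y_z+\sum_{k=1}^{15}u^T_{S_k\cup S_{k+1}}(1-u^T_{S_k}).
\]
By \eqref{eq:ind} and \eqref{eq:link}, $\int u_B^Ty_z\preceq(\epsilon_j+420\Delta\kappa)(\ell+T')$ on $B$. Our choice of $N_0$ gives $420\Delta\kappa\le2^{-j-2}\epsilon=\epsilon_{j+1}-\epsilon_j$. This completes the induction.

Finally take $T=T_{j^*}$ and $N=N_{j^*}$. We have $T_{j^*-1}\le T/5$, trivially if $j^*=0$ and by \eqref{eq:kappa} otherwise. So \eqref{eq:ind} implies \eqref{eq:spread}.
\end{proof}

We now divide space and time into blocks. Put $L=2\Delta(\Delta^2+2)$. Let $\epsilon\le1/(12L)$, assume $\beta E[R]\ge C(\Delta,\epsilon)$, and take $T$ and $N$ from Proposition~\ref{prop:spread}. Set
\[
h=T/5,\qquad\nu=\lfloor N/(3L)\rfloor .
\]
Since $N\ge1/\epsilon$, we have $\nu\ge N/(4L)$.

Fix a finite or infinite walk in $\mathcal G$ that visits each node at most $2\Delta$ times. Cut it into \emph{cells} of $L$ consecutive positions, and group these into \emph{segments} of $\nu$ consecutive cells, discarding any remainder. Let $K\le\infty$ be the number of segments and $S_i$ the node set of the $i$th one, with $S_i=\emptyset$ if there is no such segment. For $1\le i\le K$, the set $B_i=S_{i-1}\cup S_i\cup S_{i+1}$ is connected and has at most $N$ nodes. Each node lies in at most $2\Delta$ cells and in at most $6\Delta$ of the sets $B_i$.

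Let $\mathcal K_i$ be the set of integers $k\ge0$ with $u_{S_i}^{2h}(kh)=1$. For $1\le i\le K$, call the pair $(i,k)$ \emph{bad} if
\[
k\in\mathcal K_{i-1}\cup\mathcal K_i\cup\mathcal K_{i+1},\qquad k+1\notin\mathcal K_i,\qquad k+3\notin\mathcal K_i .
\]

\begin{proposition}\label{prop:bad}
For every $\alpha\in(0,1)$ one can choose $\epsilon$, depending only on $\Delta$ and $\alpha$, so that for every finite set $\mathcal J$ of pairs,
\[
\Pr(\text{all pairs in $\mathcal J$ are bad})\le\alpha^{|\mathcal J|}.
\]
\end{proposition}

\begin{proof}
Let $\rho\in(0,1/20]$ be a constant to be chosen, and put $\mu(t)=1/\beta+m(t)$. By \eqref{eq:scale}, $h/\mu(h)\ge T/(10m(T))$. So there is $\sigma\in(0,h]$ with
\begin{equation}\label{eq:sigma}
\sigma/\mu(\sigma)=\rho T/m(T).
\end{equation}
Each cell has at least $\Delta^2+2$ distinct nodes, and thus two nodes at distance at least $3$ in $\mathcal G$. Fix two such \emph{marked} nodes in each cell. They never become infected at the same instant. The cell is \emph{synchronized at step $k$} if, at time $kh$, the residual times of its marked nodes lie in $(h/2,3h]$ and differ by less than $L\sigma$.

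\smallskip\noindent\emph{Three types of bad pairs.} Let $t=kh$. For $s\ge t$ define
\[
W_z(s)=\frac{1}{m(T)}\sum(R\wedge T)+\frac1{\mu(\sigma)}\Big(\sum(R\wedge\sigma)+\frac1\beta\int_t^s\lambda_z\Big),
\]
where both sums run over the infections of $z$ in $(t,s]$. The compensator of $W_z$ is $2\int_t^s\lambda_z$.

Suppose that $(i,k)$ is bad. Then $u^h_{B_i}=1$ on $[t,t+h]$, every $z\in S_i$ has $r_z(t)\le3h$, and no infection with $R>T$ begins in $S_i$ during $(t,t+3h]$. We claim that each cell of segment $i$ satisfies one of the following:
\begin{enumerate}
\item it is synchronized at step $k$;
\item one of its marked nodes is susceptible for a total time of at least $h/4$ during $[t,t+h]$;
\item one of its nodes has $W_z(t+3h)\ge\rho T/m(T)$.
\end{enumerate}
Suppose that 1 and 2 fail. If a marked node $z$ has $r_z(t)\le h/2$, then new infections of $z$ cover at least $h/4=T/20$ of $[t+h/2,t+h]$, and 3 holds. Otherwise the residual times of the marked nodes differ by at least $L\sigma$. The cell then contains adjacent nodes $z,z'$ with $r_z(t)+\sigma\le r_{z'}(t)\le3h$. Throughout the interval of length $\sigma$ starting at $t+r_z(t)$, either $z$ carries a new infection or $\lambda_z\ge\beta$. Hence $W_z(t+3h)\ge\sigma/\mu(\sigma)$, and 3 holds by \eqref{eq:sigma}.

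Say that a bad pair has \emph{type} 1, 2, or 3 if that alternative holds for at least $\nu/3$ of its cells. If all pairs of $\mathcal J$ are bad, then some $\mathcal J'\subset\mathcal J$ with $|\mathcal J'|\ge|\mathcal J|/9$ consists of pairs of one type whose steps $k$ are congruent modulo $3$. There are at most $6^{|\mathcal J|}$ choices of the subset and the type. It therefore suffices to fix such a choice and to bound its probability by $\alpha_1^{|\mathcal J'|}$, where $\alpha_1=(\alpha/6)^9$.

\smallskip\noindent\emph{Type 1.} Fix a cell with marked nodes $z,z'$, and times $0\le t_0\le t=kh$. Let $s_*=\inf\{s\ge t_0:s+r_{z'}(s)>t\}$ and $\zeta=s_*+r_{z'}(s_*)$. If $z'$ is infected at time $t$, then $\zeta$ is the end of that infection, and it is known at the stopping time $s_*$. Let $Q$ be the process counting the infections of $z$ at times $s\in(s_*,t]$ that satisfy
\begin{equation}\label{eq:hit}
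R>h/2,\qquad s+R-\zeta\in(-L\sigma,L\sigma].
\end{equation}
Its intensity is $\omega\lambda_z$, where $\omega(s)$ is $\one\{s_*<s\le t\}$ times the probability of \eqref{eq:hit} over $R$ alone. The process $\omega$ is predictable.

By \eqref{eq:little} and $\lambda_z\le\Delta\beta$, we have $\mu(\sigma)\int\lambda_z\preceq2\Delta(\ell+\sigma)$ on $\{z\}$. By \eqref{eq:sigma}, there is thus a $\{z\}$-martingale $M$ such that
\[
\int_a^b\lambda_z\le6\Delta L\rho\,\frac T{m(T)}+M_b-M_a\qquad\text{whenever }0\le b-a\le2L\sigma .
\]
For each $s$, the function $\omega\one_{(0,s]}$ is a mixture, of total weight $\bar F(T/10)$, of indicators of such intervals $(a,b]$. Also $T\bar F(T/10)\le10m(T)$. Fubini's theorem, applied path by path, gives
\[
\int_0^s\omega\lambda_z\le60\Delta L\rho+\int_{(0,s]}\omega\,dM .
\]
So $Q$ is bounded above by a $\{z\}$-martingale that starts from $60\Delta L\rho$ and changes only during $(t_0,t]$. Add the same martingale with $z$ and $z'$ exchanged. The sum $Z$ is nonnegative and starts from $120\Delta L\rho$. Moreover $Z_t\ge1$ if the cell is synchronized at step $k$ and the later of the two infections concerned began after $t_0$.

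Now choose $\lceil\nu/3\rceil$ cells for each pair in $\mathcal J'$, which can be done in at most $2^{\nu|\mathcal J'|}$ ways. We bound the probability that every chosen cell is synchronized at the corresponding step. Suppose that a cell is chosen at steps $k_1<k_2<\cdots$. Use the martingale above with $t_0=0$ for $k_1$, and with $t_0=k_{l-1}h$ for $k_l$, $l\ge2$. If the cell is synchronized at all these steps, the condition on $t_0$ is met. For $k_1$, this is because only one node is infected at time $0$. For $k_l$, it is because both infections present at time $k_{l-1}h$ end by time $(k_{l-1}+3)h\le k_lh$. At any time, at most one martingale per cell is changing, so at most $2\Delta^2$ of them jump together. If $120\Delta L\rho\le1$, Lemma~\ref{lem:product} bounds the probability of type 1 by
\[
\big(2(120\Delta L\rho)^{1/(6\Delta^2)}\big)^{\nu|\mathcal J'|}.
\]
We fix $\rho=\rho(\Delta,\alpha)$ so small that the base of this power is at most $\alpha_1$.

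\smallskip\noindent\emph{Type 2.} Sum \eqref{eq:spread} over the $2\nu$ marked nodes of segment $i$, with multiplicity. This gives a $B_i$-martingale $M$ such that
\[
0\le\sum_z\int_t^su^h_{B_i}y_z\le12\nu\epsilon h+M_s-M_t\qquad(t\le s\le t+h).
\]
Divide the right-hand side by $\nu h/12$ and keep it constant outside $[t,t+h]$. The result is a nonnegative $B_i$-martingale that starts from $144\epsilon$ and ends at a value of at least $1$ if $(i,k)$ has type 2. As $(i,k)$ ranges over $\mathcal J'$, at most $6\Delta^2$ of these martingales jump together. Lemma~\ref{lem:product} gives the bound $(144\epsilon)^{|\mathcal J'|/(6\Delta^2)}$.

\smallskip\noindent\emph{Type 3.} Let $Q(s)$ now count the infections with $R>T$ in $S_i$ during $(t,s]$. Its compensator is $\bar F(T)\int_t^s\lambda_{S_i}$. Consider
\[
\bar F(T)\sum_{z\in S_i}W_z(s)+2\big(\Delta-Q(s)\big),
\]
kept constant before $t$ and stopped at the first jump of $Q$ or at $t+3h$, whichever comes first. This is a nonnegative $S_i$-martingale starting from $2\Delta$. If $(i,k)$ has type 3, then it runs until $t+3h$, and at least $\nu/(6\Delta)$ distinct nodes satisfy alternative 3. By \eqref{eq:scale}, its final value is then at least
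\[
\frac{\nu\rho\,w(T)}{6\Delta}\ge\frac{\rho}{24\Delta L\epsilon}.
\]
The intervals $(kh,kh+3h]$ are disjoint for distinct steps of $\mathcal J'$, so at most $2\Delta^2$ of these martingales jump together. Lemma~\ref{lem:product} gives the bound $(48\Delta^2L\epsilon/\rho)^{|\mathcal J'|/(2\Delta^2)}$.

The last two bounds are at most $\alpha_1^{|\mathcal J'|}$ once $\epsilon=\epsilon(\Delta,\alpha)$ is small enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\Delta\ge2$ there is a constant $C(\Delta)$ with the following property. Let Assumption~\ref{ass:A} hold with
\[
\beta E[R]\ge C(\Delta).
\]
Then there are $T,N>0$ with $\Pr(R>T)>0$, depending only on $\Delta$, $\beta$ and the distribution of $R$, such that the following holds on every connected graph with $n\le\infty$ nodes and degrees at most $\Delta$. For all nodes $o,z$ and all finite $t$ with
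\[
24T\big(1+d(o,z)\big)\le t\le\tfrac12Te^{n/N},
\]
we have
\begin{equation}\label{eq:main}
\frac1t\int_0^t\Pr(z\text{ is infected at time }s\mid R_o>T)\,ds\ge\frac14 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\epsilon\le1/(12L)$ from Proposition~\ref{prop:bad} with $\alpha=\pi_0/3$, and take $C(\Delta)=C(\Delta,\epsilon)$, $T$, and $N$ from Proposition~\ref{prop:spread}. Fix a value $R_o>T$. We may assume $n\ge N$, since otherwise the range of $t$ is empty.

As the walk, take a shortest path from $o$ to $z$. If $n<\infty$, continue it by one round of a spanning tree. If $n=\infty$, continue it by an infinite self-avoiding path. No node is visited more than $2\Delta$ times. Since $\nu L\le N/3$, the first visit to $z$ lies in a segment $i_0$ with
\[
i_0\le1+d(o,z),\qquad K-i_0\ge n/N.
\]

For $1\le i\le K$ and $q\ge0$, call the site $(i,q)$ \emph{closed} if one of the pairs $(i,3q)$, $(i,3q+1)$, $(i,3q+2)$ is bad. All other sites are open. By Proposition~\ref{prop:bad}, the hypothesis of Lemma~\ref{lem:lip} holds. Call $(i,q)$ \emph{occupied} if $\mathcal K_i$ meets $\{3q,3q+1,3q+2\}$. The site $(1,0)$ is occupied because $R_o>2h$.

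Suppose that $(i',q)$ is occupied, $|i-i'|\le1$, $1\le i\le K$, and $(i,q)$ is open. Then $(i,q+1)$ is occupied. Indeed, from an element of $\mathcal K_{i'}$ in the $q$th triple we can move into $\mathcal K_i$, and then within $\mathcal K_i$, by increments of $1$ or $3$ until we enter the next triple.

Apply Lemma~\ref{lem:lip} with $\chi(q)=\lfloor q^+/2\rfloor\wedge(i_0-1)$. Outside an event of probability at most
\[
2\cdot10^{-3}+4e^{n/N}10^{-3n/N}<0.013,
\]
we have $\psi(0)=1$ and $\psi(q)\le K$ for all $0\le q\le e^{n/N}$. The second term is absent if $n=\infty$. By induction, $(\psi(q),q+1)$ is then occupied for all these $q$. For $q\ge2i_0$ we also have $\psi(q-1)=i_0$ with probability at least $0.998$. Hence $(i_0,q)$ is occupied with probability at least $0.98$ whenever $2i_0\le q\le e^{n/N}$.

If $(i_0,q)$ is occupied, then $u:=u^h_{S_{i_0}}$ equals one on a subinterval of $[3qh,3(q+1)h]$ of length $h$. Since $40h(2i_0+1)\le t\le3he^{n/N}$,
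\[
E\int_0^tu\ge0.98\,h\Big(\frac t{3h}-2i_0-1\Big)\ge0.3\,t .
\]
On the other hand, \eqref{eq:spread} gives $E\int_0^tuy_z\le\epsilon(t+T)\le0.05\,t$. Since $1-y_z\ge u-uy_z$, this proves \eqref{eq:main}.
\end{proof}

\begin{corollary}
Let Assumption~\ref{ass:A} hold on a connected graph with degrees at most $\Delta$.
\begin{enumerate}
\item If $n=\infty$, the infection dies out when $\beta E[R]<1/\Delta$ and survives locally when $\beta E[R]\ge C(\Delta)$. In particular, it survives for every $\beta>0$ if and only if $E[R]=\infty$.
\item If $\beta E[R]\ge C(\Delta)$ and $4N\le n<\infty$, then $\Pr(\tend\ge Te^{n/N}/16)\ge\Pr(R>T)/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
Extinction follows from Lemma~\ref{lem:first}. If $z$ were almost surely susceptible from some time on, the left-hand side of \eqref{eq:main} would tend to zero. This proves the first part. For the second, take $z=o$ and $t=Te^{n/N}/2$. Then $E[\tend\wedge t\mid R_o>T]\ge t/4$, so $\Pr(\tend\ge t/8\mid R_o>T)\ge1/8$.
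\end{proof}

On expanders, a direct argument gives an explicit constant. It extends the isoperimetric criterion of~\cite{GMT} to arbitrary recovery times on graphs of bounded degree.

\begin{proposition}\label{prop:expander}
Let $n<\infty$ and $\alpha,\iota>0$. Suppose that at least $\iota|X|$ edges leave each set $X$ of at most $\alpha n$ nodes. If $\beta E[R]\iota>1$, then $\Pr(\tend>e^{cn})\ge c$ for $n\ge1/c$. Here $c>0$ depends only on $\Delta$, $\alpha$, $\iota$, $\beta$ and the distribution of $R$.
\end{proposition}

\begin{proof}
Choose $T$ and $\theta>0$ with $(1-\theta\Delta T)\beta\iota\,m(T)\ge1$. Let $X$ be the infected set, $V=\sum_i(r_i\wedge T)$, and $Y=e^{-\theta V}$. The jumps of $V$ are at most $\Delta T$, so the drift of $Y$ is at most
\[
\theta Y\Big(|X|-(1-\theta\Delta T)m(T)\sum_i\lambda_i\Big)\le\theta nY\,\one\{|X|>\alpha n\}.
\]

Construct the process from Poisson clocks that run at all times, each ring carrying a recovery time for each of its targets. Fix a time $s$ and $\sigma\in(0,T]$. A node $i\ne o$ can have $0<r_i(s)\le\sigma$ only if some ring aimed at $i$, at a time $s'$, has $s'+R\in(s,s+\sigma]$. This event has probability at most $\Delta\beta\sigma$, and these events are independent for nodes at mutual distance at least $3$. For small $\sigma$, the probability that at least $\alpha n/2$ of them occur is therefore at most
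\[
2^n(\Delta\beta\sigma)^{\alpha n/(2\Delta^2+2)}\le e^{-n}.
\]
If fewer occur and $|X|>\alpha n$, then $V\ge\sigma(\alpha n/2-1)$. Consequently
\[
\Pr(\tend\le t)\le E[Y_t]\le E[e^{-\theta(R\wedge T)}]+\theta nt\big(e^{-n}+e^{-\theta\sigma(\alpha n/2-1)}\big).
\]
The first term on the right is less than one, and the claim follows.
\end{proof}

\begin{remark}
On a $d$-regular graph whose second eigenvalue is at most $\eta_2<d$, the Rayleigh quotient shows that one can take $\iota=(d-\eta_2)(1-\alpha)$ for any $\alpha\in(0,1)$. With Lemma~\ref{lem:first}, this places the transition from polynomial to exponential extinction time in the range $1/d\le\beta E[R]\le1/(d-\eta_2)$. The first condition in \eqref{eq:cator} is thus asymptotically exact as $\eta_2/d\to0$, uniformly over all distributions of $R$.
\end{remark}

\section{Exponential Recovery Times}\label{sec:B}

We now work under Assumption~\ref{ass:B} on $\mathcal G=\Z$ and show that the second condition in \eqref{eq:cator} has no comparable converse. It is enough to use \emph{hyperexponential} inter-renewal times. In these phase-type distributions, phase $l$ is selected with probability $\phi_l>0$ and then lasts an exponential time of rate $v_l$.

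A node in a very slow phase hardly transmits and cannot be reinfected. It therefore acts as an immune node, and curing removes the immunity. The next two lemmas are counterparts of the extinction and survival results for the contact process with temporary immunity in~\cite{MSTV}. For multiple transitions in a different epidemic model, driven by mutation, see~\cite{BL}.

\begin{lemma}\label{lem:die}
For $H>0$ let $\gamma=\sum_{k\ge1}E[e^{-\delta\tau_k};\,\tau_k>H]$. If
\begin{equation}\label{eq:die}
1-f(\delta)>4(\gamma+\delta H),
\end{equation}
then the infection dies out.
\end{lemma}

\begin{proof}
Call an infection \emph{silent} if $R\le\tau_1$, and \emph{short} if $R\le2H$. Call it \emph{ordinary} if its parent caused it at age at most $H$ and the previous infection of the same node, if any, was not short. All other infections, including the initial one, are \emph{special}.

An infection has at most one ordinary child at each neighbor, since the later of two such children would follow a short infection. For the same reason, an ordinary infection has no ordinary child at the node of its parent. So a special infection has at most two ordinary children, an ordinary one has at most one, and a silent one has none. Among the infections begun by time $t$, the numbers of each kind therefore satisfy $n_{\rm ord}\le2n_{\rm sp}+n_{\rm ord}-n_{\rm sil}$. That is, $n_{\rm sil}\le2n_{\rm sp}$.

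Let $\bar n<\infty$ be the expected number of infections begun by time $t$. The variables drawn by an infection are independent of its starting time. Hence $E[n_{\rm sil}]=(1-f(\delta))\bar n$ and $E[n_{\rm sp}]\le1+2\gamma\bar n+2\delta H\bar n$. By \eqref{eq:die}, $\bar n$ is bounded uniformly in $t$.
\end{proof}

\begin{lemma}\label{lem:live}
There is an absolute constant $\Gamma$ such that the infection survives whenever
\begin{equation}\label{eq:live}
\Gamma\delta\le\max_lv_l=1\qquad\text{and}\qquad\sum_{l:\,v_l<\Gamma\delta}\phi_l<\delta/\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Call phase $l$ \emph{slow} if $v_l<\Gamma\delta$. Give each node Poisson recovery marks of rate $\delta$ and Poisson points of rate $1$, on the whole time axis. Each point carries a uniform variable $U\in[0,1]$ and three independent phases, one for the node and one for each neighbor. An infected node in phase $l$ transmits at a point if $U\le v_l$. The node and the neighbors it infects then take the attached phases. A point is \emph{sure} if $U\le\Gamma\delta$. It is a \emph{trap} for node $i$ if the phase it carries for $i$ is slow. Traps for $i$ arrive at a rate below $3\delta/\Gamma$.

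Let $h=h_0/\delta$. Declare $(i,q)$ open if the following hold.
\begin{enumerate}
\item Each of the nodes $i$ and $i+1$ has a recovery mark in $((q-1)h,qh]$ and no trap in $((q-1)h,(q+1)h]$.
\item Both nodes have a sure point in each of the intervals into which their recovery marks cut $(qh,(q+1)h]$.
\end{enumerate}
Choosing first $h_0$ and then $\Gamma$ large makes each site closed with probability at most $\pi_0^8$. Sites that are congruent modulo $(4,2)$ are independent, so Lemma~\ref{lem:lip} applies with $\chi\equiv0$.

Take $o=1$. With positive probability, $\psi(0)=1$ and the initial phase of $o$ is not slow; assume this. If $(i,q)$ is open and $q\ge0$, then neither $i$ nor $i+1$ is in a slow phase during $[qh,(q+1)h]$. So if one of them is infected at time $qh$, both are infected at time $(q+1)h$. By induction, $\psi(q)$ and $\psi(q)+1$ are infected at time $(q+1)h$ for every $q\ge0$.
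\end{proof}

\begin{theorem}\label{thm:alternate}
For every $k\ge1$ there are a hyperexponential distribution with $k+1$ phases and rates $\delta_0>\delta_1>\dots>\delta_{2k}>0$ with the following property. Under Assumption~\ref{ass:B} on $\Z$, with this inter-renewal distribution and $\delta=\delta_j$, the infection survives if $j$ is even and dies out if $j$ is odd. Moreover, $f(\delta_j)/(1-f(\delta_j))>k$ for every odd $j$.
\end{theorem}

\begin{proof}
We add one phase at a time. We keep \eqref{eq:live} true at the rates $\delta_j$ with even $j$. At those with odd $j$ we keep $f/(1-f)>k$ and \eqref{eq:die}, each with its own $H$. Start with one phase of rate $1$ and $\delta_0=1/\Gamma$.

Suppose that $\delta_0,\dots,\delta_{2j}$ have been chosen. Add a phase of weight $\pi$ and rate $v\in[0,1]$, multiplying the old weights by $1-\pi$. At a fixed $\delta$, this changes $f$ by at most $\pi$. It changes the $l$th term of $\gamma$ by at most $l\pi$, and that term is at most $(f+\pi)^l$. So we can fix $\pi<1/(2k+2)$ small enough that all the earlier conditions remain true for every $v\in[0,1]$.

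First let $v=0$, so that each inter-renewal time is infinite with probability $\pi$. Then $\sum_l\Pr(\tau_l<\infty)<\infty$, and we can choose $H$ with $\sum_l\Pr(H<\tau_l<\infty)<\pi/10$. Choose $\delta_{2j+1}<\delta_{2j}\wedge(\pi/(10H))$ so small that $f(\delta_{2j+1})>1-2\pi$. At this rate $f/(1-f)>k$, and \eqref{eq:die} holds because $1-f\ge\pi$. By dominated convergence, both strict inequalities persist for some $v>0$, which we now fix. Finally choose $\delta_{2j+2}<\delta_{2j+1}$ so small that no phase is slow. Then \eqref{eq:live} holds at $\delta_{2j+2}$.

After $k$ such steps, Lemmas~\ref{lem:die} and~\ref{lem:live} give the theorem.
\end{proof}

\section{Conclusion}

The two conditions in \eqref{eq:cator} look alike, but they behave very differently. For Poisson transmissions on a connected network of bounded degree, $\beta E[R]$ decides between extinction and persistence up to a factor that does not depend on the recovery distribution. For phase-type transmissions on the line, no bound on the expected number of transmissions guarantees survival, and the recovery rates that eradicate the infection need not form an interval. We have not optimized $C(\Delta)$, and the scales $T$ and $N$ in Theorem~\ref{thm:main} do depend on the distribution. Whether survival is monotone in $\beta$ under Assumption~\ref{ass:A} is not settled here.

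\begin{thebibliography}{99}\small

\bibitem{VMB} P.~Van Mieghem and R.~van de Bovenkamp, ``Non-Markovian infection spread dramatically alters the susceptible-infected-susceptible epidemic threshold in networks,'' \emph{Phys. Rev. Lett.}, vol.~110, 108701, 2013.

\bibitem{Cator} E.~Cator, R.~van de Bovenkamp, and P.~Van Mieghem, ``Susceptible-infected-susceptible epidemics on networks with general infection and cure times,'' \emph{Phys. Rev. E}, vol.~87, 062816, 2013.

\bibitem{OP} M.~Ogura and V.~M. Preciado, ``Spreading processes over socio-technical networks with phase-type transmissions,'' arXiv:1502.07384, 2015.

\bibitem{OP2} M.~Ogura and V.~M. Preciado, ``Stability of SIS spreading processes in networks with non-Markovian transmission and recovery,'' arXiv:1606.08518, 2016.

\bibitem{Harris} T.~E. Harris, ``Contact interactions on a lattice,'' \emph{Ann. Probab.}, vol.~2, pp.~969--988, 1974.

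\bibitem{GMT} A.~Ganesh, L.~Massouli\'e, and D.~Towsley, ``The effect of network topology on the spread of epidemics,'' in \emph{Proc. IEEE INFOCOM}, 2005, pp.~1455--1466.

\bibitem{MMVY} T.~Mountford, J.-C. Mourrat, D.~Valesin, and Q.~Yao, ``Exponential extinction time of the contact process on finite graphs,'' \emph{Stochastic Process. Appl.}, vol.~126, pp.~1974--2013, 2016.

\bibitem{BBN} F.~Ball, T.~Britton, and P.~Neal, ``On expected durations of birth-death processes, with applications to branching processes and SIS epidemics,'' \emph{J. Appl. Probab.}, vol.~53, pp.~203--215, 2016.

\bibitem{GLM} N.~L. Garcia, D.~A. Luiz, and D.~M. Machado, ``Extinction and survival for a generalized contact process with deterministic cures,'' arXiv:2609.29425, 2026.

\bibitem{Gerami} R.~Gerami, ``Criticality and oscillatory behavior in non-Markovian contact process,'' \emph{Phys. Rev. E}, vol.~65, 036102, 2002.

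\bibitem{FMMV} L.~R.~G. Fontes, D.~H.~U. Marchetti, T.~S. Mountford, and M.~E. Vares, ``Contact process under renewals I,'' \emph{Stochastic Process. Appl.}, vol.~129, pp.~2903--2911, 2019.

\bibitem{FMUV} L.~R. Fontes, T.~S. Mountford, D.~Ungaretti, and M.~E. Vares, ``Renewal contact processes: phase transition and survival,'' arXiv:2101.06207, 2021.

\bibitem{CL} G.~O. de Carvalho and L.~R. de Lima, ``Improved survival results for the one-dimensional renewal contact process,'' arXiv:2605.30121, 2026.

\bibitem{Finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.

\bibitem{DDGHS} N.~Dirr, P.~W. Dondl, G.~R. Grimmett, A.~E. Holroyd, and M.~Scheutzow, ``Lipschitz percolation,'' \emph{Electron. Commun. Probab.}, vol.~15, pp.~14--21, 2010.

\bibitem{MSTV} T.~Mountford, R.~Santos, C.~Terra, and M.~E. Vares, ``The contact process with temporary immunity on $\Z$,'' arXiv:2611.19114, 2026.

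\bibitem{BL} L.~Belhadji and N.~Lanchier, ``Multiple transition points for an epidemic model,'' arXiv:2611.23569, 2026.

\end{thebibliography}

\end{document}
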